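# On the Spacing of the Gram Spectrum and Two-Sided Bounds for the Generalisation Error of Kernel PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shawe-Taylor, Williams, Cristianini and Kandola bounded the expected squared residual of rank-$k$ kernel PCA on $m$ points by its training value plus a penalty of order $\sqrt{k/m}$. Under the same hypothesis, a bounded kernel, we compute from the Gram matrix upper and lower bounds that differ by only $k^{1/10}m^{-1/2}+k^{2/7}m^{-4/7}+k/m$, up to logarithmic factors. We also show that the gap between test and training residuals is non-random to within $m^{-1/2}+k/m$. No eigengap is needed and ties may be broken arbitrarily. In that generality the second rate is optimal up to logarithms, and so is the first when $k\ge m^{3/5}$. Both results rest on a distribution-free limit to the clustering of Gram eigenvalues.**

## I. Introduction

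Kernel PCA [2] represents data by their projections onto a $k$-dimensional subspace fitted to a sample of $m$ points. Its quality is measured by the expected squared residual $\mathcal E_k$ of a new point. The main theorem of Shawe-Taylor *et al.* [1] places $\mathcal E_k$ above the tail sum of the process eigenvalues, and below the training residual plus a penalty of order $\sqrt{k/m}$.

This result has been refined several times. Blanchard *et al.* [3] used localisation to obtain faster rates for small residuals or favourable spectra. Rudi *et al.* [4] exploited eigenvalue decay, and Haddouche *et al.* [5] gave PAC-Bayesian versions. Reiß and Wahl [6] and Milbradt and Wahl [7] bounded the excess risk for sub-Gaussian data. El Hanchi *et al.* [8] found its asymptotic law under an eigengap, and Martinez-Taboada and Ramdas [9] derived a computable bound on it from an empirical Bernstein inequality.

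These results compare $\mathcal E_k$ with the training residual or with the best possible residual. In the worst case both differences really are of order $\sqrt{k/m}$, as nearly uniform distributions on $2k$ orthonormal vectors show. To get below that order one must estimate the optimism of the training residual. Abrahamsen and Hansen [10] proposed leave-one-out corrections for this purpose, and Ledoit and Péché [11] computed the limiting correction for linear images of vectors with independent coordinates. We know of no published distribution-free guarantee that improves on the order $\sqrt{k/m}$. An ordinary test set does not supply one, since it evaluates a subspace fitted to fewer points.

The difficulty is that the subspace is unstable when many eigenvalues lie near the $k$-th. This raises a second question: how tightly can the eigenvalues of a Gram matrix cluster? Bounds of this type are called Wegner estimates [13]. They usually rely on a source of randomness with a density, as in [14] for Gaussian perturbations and in [15] for sums of projections with random coefficients. We prove one for an arbitrary bounded feature vector.

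To state the results, let $\boldsymbol\psi$ be a measurable feature map into a separable real Hilbert space $F$, with $\|\boldsymbol\psi(\mathbf x)\|\le R$ almost surely. Let $S=(\mathbf x_1,\dots,\mathbf x_m)$ be an i.i.d. sample with $m\ge 8$. The Gram matrix has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. The process eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of $\mathbb E[\boldsymbol\psi(\mathbf x)\boldsymbol\psi(\mathbf x)^\top]$. Tail sums are written $\hat\lambda^{>k}$ and $\lambda^{>k}$. For any subspace $\hat V_k$ spanned by $k$ leading eigenvectors of the sample correlation matrix, put

$$\mathcal E_k=\mathbb E_{\mathbf x}\big[\|P^\perp_{\hat V_k}(\boldsymbol\psi(\mathbf x))\|^2\big].$$

Throughout, $\delta\in(0,1)$, $\ell=\ln(m/\delta)$, and $c$ denotes absolute constants that may change between occurrences.

Our estimate of $\mathcal E_k$ applies the telescoping idea of multilevel Monte Carlo [12] to nested test sets. Define

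$$\varepsilon_k=\frac{k^{1/10}}{m^{1/2}}+\frac{k^{2/7}}{m^{4/7}}+\frac km,\qquad \omega=\sqrt m\,\varepsilon_k,\qquad \hat t=1+\frac{\hat\lambda_k}{R^2},\qquad \hat n=\frac{\hat tk}{\omega^4}+\frac{\sqrt{m\hat t}}{\omega}.$$

Let $n_j=\lfloor 2^{-j}m\rfloor$. Let $J$ be the largest $j\ge1$ with $n_j\ge\hat n$, or $1$ if there is none. Run rank-$k$ kernel PCA on the first $m-n_j$ points, with a fixed rule for ties, taking their span if its dimension is below $k$. Write $e_j(\mathbf x)$ for the resulting squared residual, set $e_0=0$, and define

$$\hat{\mathcal E}_k=\sum_{j=1}^J\frac1{n_j}\sum_{i>m-n_j}\big(e_j(\mathbf x_i)-e_{j-1}(\mathbf x_i)\big).\tag{1}$$

This requires only $R$, the Gram matrix and at most $\log_2m$ further eigendecompositions.

**Theorem 1:** With probability at least $1-\delta$ over $S$, for all $1\le k\le m$ and every choice of $\hat V_k$,

$$\max\big\{\lambda^{>k},\ \hat{\mathcal E}_k-cR^2\ell^5\varepsilon_k\big\}\ \le\ \mathcal E_k\ \le\ \hat{\mathcal E}_k+cR^2\ell^5\varepsilon_k .$$

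The subspace here is the one fitted to all $m$ points. Because the theorem is two-sided, its upper bound exceeds the true residual by at most $2cR^2\ell^5\varepsilon_k$ for every distribution. For $k=m^\alpha$ with $0<\alpha<1$, this is polynomially smaller than $\sqrt{k/m}$. The first term of $\varepsilon_k$ dominates when $k\le m^{5/13}$, so in that range $k^{1/2}$ is replaced by $k^{1/10}$. At $k=m^{1/3}$, for example, the order improves from $m^{-1/3}$ to $m^{-7/15}$.

The second theorem says that the difference bounded in [1] is almost deterministic.

**Theorem 2:** Let $\beta_k$ be the mean of $\mathcal E_k-\hat\lambda^{>k}/m$ over $m$-samples, under any fixed rule for ties. With probability at least $1-\delta$, for all $1\le k\le m$ and every choice of $\hat V_k$,

$$\Big|\mathcal E_k-\frac1m\hat\lambda^{>k}-\beta_k\Big|\le cR^2\ell^4\Big(\frac1{\sqrt m}+\frac km\Big).$$

For $k\le\sqrt m$ the fluctuation is thus of the order that holds for a single fixed subspace, apart from logarithms. The third theorem is the limit on clustering.

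**Theorem 3:** With probability at least $1-\delta$, for all $j\le k\le m$ with $\hat\lambda_k>0$,

$$k-j\le cR\,\ell^{7/2}\left(\frac{\sqrt m+k}{\hat\lambda_k^{1/2}}+\frac{m(\hat\lambda_j-\hat\lambda_k)}{\hat\lambda_k^{3/2}}\right).$$

Section II collects the tools. Section III estimates averages over samples, and Section IV turns these estimates into concentration results. Section V proves the three theorems. Section VI gives examples showing that the terms $m^{-1/2}$ and $k/m$ cannot be removed.

## II. Background and Techniques

We quote four results. The first is Minsker's inequality, in the form obtained in the proof of [16, Theorem 3.1] and extended to operators in [16, Section 3.2].

**Theorem A:** Let $X_i$ be independent, centred, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$. Let $V=\sum_i\mathbb EX_i^2$ and $\sigma^2\ge\|V\|$. If $r^2\ge\sigma^2+rU/3$, then

$$\Pr\Big\{\big\|\textstyle\sum_iX_i\big\|>r\Big\}\le14\,\frac{\operatorname{tr}V}{\sigma^2}\exp\Big(-\frac{r^2/2}{\sigma^2+rU/3}\Big).$$

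The second is Maurer's contraction inequality [17, Lemma 7], applied once for each summand.

**Theorem B:** Let $h_i$, $g$ be bounded real functions and $w_i$ bounded $\mathbb R^d$-valued functions on a countable set. Suppose $|h_i(a)-h_i(a')|\le\|w_i(a)-w_i(a')\|$. Then, for independent Rademacher signs,

$$\mathbb E\sup_a\Big[\sum_i\sigma_ih_i(a)+g(a)\Big]\le\mathbb E\sup_a\Big[\sqrt2\sum_{i,j}\sigma_{ij}w_{ij}(a)+g(a)\Big].$$

The third combines the Mecke and perturbation formulas [18] with the Clark–Ocone formula [19, Theorem 3.1].

**Theorem C:** Let $N$ be a Poisson process with finite intensity $u\mu$. Let $h$ and $\Phi$ grow at most polynomially in the number of points, and put $D_y\Phi=\Phi(N+\delta_y)-\Phi(N)$. Then

$$\mathbb E\sum_{x\in N}h(x,N)=u\int\mathbb E\,h(y,N+\delta_y)\,d\mu(y),\qquad \frac d{du}\mathbb E\Phi=\int\mathbb E D_y\Phi\,d\mu(y).$$

For $u=1$, give the points independent uniform arrival times in $[0,1]$, with filtration $\mathcal F_r$. The martingale $\mathbb E[\Phi\mid\mathcal F_r]-\mathbb E\Phi$ is the compensated Poisson integral of $I_r(y)=\mathbb E[D_y\Phi\mid\mathcal F_{r-}]$. Its jumps are values of $I$, and its predictable variation is $\iint I_r^2\,d\mu\,dr$.

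The fourth is Freedman's inequality in continuous time [20, Lemma 2.1].

**Theorem D:** A martingale starting at zero, with jumps bounded by $U$ and predictable variation bounded by $\sigma^2$, stays within $c(\sigma\sqrt r+Ur)$ of zero with probability at least $1-2e^{-r}$.

We also use the scalar Bernstein inequality, which remains valid for sampling without replacement [21].

From now on we rescale so that $R=1$ and write $x$ for $\boldsymbol\psi(\mathbf x)$. We adjoin to $F$ infinitely many directions orthogonal to the data, so that a span of dimension below $k$ can be padded without changing any residual.

If $k>m/\ell$ the three theorems are trivial, because $|\hat{\mathcal E}_k|\le J\le2\ell$ and $\hat\lambda_k<\ell$. We therefore fix $k\le m/\ell$ and put

$$\Sigma=m\,\mathbb E[xx^\top],\qquad \mu=m\cdot(\text{law of }x),\qquad t=\max\{m\lambda_k,\ell\}\le m/k .$$

A *leading projector* of a positive operator projects onto $k$ orthonormal eigenvectors for its $k$ largest eigenvalues. Fix a leading projector $\Pi$ of $\Sigma$. With $\|\cdot\|_1$ the trace norm, define

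$$\|W\|_\star=\sup_{\|v\|=1}\frac{|v^\top Wv|}{\sqrt{v^\top(\Sigma+t)v}},\qquad \|X\|_t=\|(\Sigma+t)^{1/2}X(\Sigma+t)^{1/2}\|_1 ,$$

for real self-adjoint $W$ and possibly complex $X$. Then

$$\pm W\preceq t^{-1/2}\|W\|_\star(\Sigma+t),\qquad |\operatorname{tr}WX|\le t^{-1/2}\|W\|_\star\|X\|_t .\tag{2}$$

Expanding $X$ in eigenvectors gives $\|X\|_t\le\operatorname{tr}(\Sigma+t)|X|$ for normal $X$. For real self-adjoint $X$ of rank at most $2k$ it also gives

$$|\operatorname{tr}WX|\le\|W\|_\star\sqrt{2k\operatorname{tr}(\Sigma+t)X^2}.\tag{3}$$

**Lemma 4:** Let $\ell/(2t)\le u\le2$. Take an i.i.d. sample of size $um$, or a Poisson sample of intensity $u\mu$. Let $W$ be $\sum_i x_ix_i^\top-u\Sigma$ or $\sum_i\sigma_ix_ix_i^\top$. Then $\Pr\{\|W\|_\star>c\gamma\sqrt{u\ell}\}\le e^{-\gamma\ell}$ for all $\gamma\ge1$. In particular,

$$\mathbb E\big(\|W\|_\star-c\sqrt{u\ell}\big)_+\le m^{-10}.\tag{4}$$

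*Proof:* For $t'=2^it$, $i\ge0$, conjugate $W$ by $(\Sigma+t')^{-1/2}$. Theorem A applies with $U=1/t'$, $\sigma^2=u/t'$ and $\operatorname{tr}V/\sigma^2\le m/t'$. A union bound gives, with the stated probability,

$$\pm W\preceq c\gamma\sqrt{u\ell/t'}\,(\Sigma+t')\quad\text{for all such }t'.$$

For a unit vector $v$, choose $t'$ within a factor two of $v^\top(\Sigma+t)v$. The Poisson case is the total variation limit of $n\to\infty$ independent vectors, each set to zero with probability $1-um/n$. Integrating the tail gives (4). □

Let $\mathcal G$ be the set of positive finite-rank operators $A$ with $\operatorname{tr}A\le2m$ and $\|A-\Sigma\|_\star\le c_0\sqrt\ell$. We choose $c_0$ so that, for each $u\in[1/2,1]$, the operator $u^{-1}\sum_i x_ix_i^\top$ of Lemma 4 lies in $\mathcal G$ with probability at least $1-e^{-20\ell}$. Poisson samples will be used only when $m/\ell$ is large, so the trace condition causes no difficulty.

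We write $a_1\ge a_2\ge\cdots$ and $v_1,v_2,\dots$ for the eigenvalues and eigenvectors of $A$. For $A\in\mathcal G$, the arithmetic–geometric mean inequality and the minimax characterisation of eigenvalues give

$$c^{-1}(\Sigma+t)\preceq A+t\preceq c(\Sigma+t),\qquad |a_k-m\lambda_k|\le c\sqrt{t\ell}.\tag{5}$$

We also need an identity of Reiß and Wahl [6, Lemma 2.6]. If $P$ is a leading projector of a positive trace class operator $A$, and $P'$ is any projector of rank $k$, then

$$\operatorname{tr}A(P-P')=\sum_j|a_j-a_k|\,\|(P-P')v_j\|^2.\tag{6}$$

It follows by evaluating $\operatorname{tr}(A-a_k)(P-P')$ in an eigenbasis.

**Lemma 5:** Let $P$ be a leading projector of $A\in\mathcal G$, and let $Q=P-\Pi$. Then $\operatorname{tr}(\Sigma+t)Q^2\le ckt$ and $|\operatorname{tr}WQ|\le c\|W\|_\star k\sqrt t$. Both $\operatorname{tr}AQ$ and $-\operatorname{tr}\Sigma Q$ lie in $[0,ck\sqrt{t\ell}]$.

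*Proof:* The last two traces are non-negative by optimality, and their sum is $\operatorname{tr}(A-\Sigma)Q$. Put $Y=\operatorname{tr}(\Sigma+t)Q^2$. Applying (6) to $\Sigma$, and then (3), gives

$$Y\le-\operatorname{tr}\Sigma Q+4kt\le c\sqrt{\ell kY}+4kt .$$

Hence $Y\le ckt$, and (3) gives the remaining claims. □

## III. Averaging over Poisson Samples

In this section and the next we assume

$$k\ge c_1\nu_0,\qquad\text{where }\nu_0=\ell^{7/2}(\sqrt m+k)/\sqrt t\tag{7}$$

and $c_1$ is a sufficiently large absolute constant. Lemma 5 will handle the opposite case. Condition (7) implies $t=m\lambda_k\ge c_1^2\ell^7$ and $k\ge c_1\ell^{7/2}\sqrt{m/t}$.

Here $m$ need not be an integer, and we use only (7) and $\ell\ge\ln m$. The results therefore also hold with $m$ replaced by $um$, for $1/2\le u\le1$. We call this *rescaling*.

Fix a threshold $\tau\in[t/2,2t]$ and a resolution $\eta\in[kt/m,\sqrt t]$. Put $\bar k=\eta m/t\ge k$. For $\xi\ge\eta$ and $\|y\|\le1$ write

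$$z=\tau+i\xi,\qquad G=(A-z)^{-1},\qquad s=y^\top Gy,\qquad \theta_\xi(y)=\arg(1+s)\in[0,\pi).$$

The angle $\theta_\xi$ is a smoothed spectral shift, familiar from the theory of rank-one perturbations [22]. We have $|s|\le1/\xi$ and $\operatorname{Im}s=\xi\|Gy\|^2$. A superscript $+$ means that $A$ is replaced by $A^+=A+yy^\top$. The Sherman–Morrison formula gives

$$G^+=G-\frac{Gyy^\top G}{1+s},\qquad G^+y=\frac{Gy}{1+s},\qquad s^+=\frac s{1+s}.\tag{8}$$

We use a smooth step and a smooth bump, both vanishing at zero:

$$f_\xi(a)=\frac1\pi\int_0^a\frac{\xi\,dr}{|r-z|^2}=\frac1\pi\int_\xi^\infty\operatorname{Re}\Big(\frac1{a-\tau-i\zeta}+\frac1{\tau+i\zeta}\Big)d\zeta,\qquad \phi_\xi(a)=\frac{\xi^2}{|a-z|^2}-\frac{\xi^2}{|z|^2}.\tag{9}$$

They satisfy $|\phi_\xi'|\le\pi f_\xi'$, $f_\xi\le(\xi/\eta)f_\eta$ and $0\le f_\xi(a)\le\min\{1,ca/t\}$. Moreover,

$$\theta_\xi(y)=\int_0^1\operatorname{Im}\frac s{1+rs}\,dr=\pi\int_0^1y^\top f_\xi'(A+ryy^\top)y\,dr\le\frac1\xi .\tag{10}$$

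Adding the point $y$ therefore changes $\operatorname{tr}f_\xi(A)$ and $\operatorname{tr}\phi_\xi(A)$ by at most $\theta_\xi(y)$. For $a\ge0$ we also have

$$\Big|\frac1{a-z}+\frac1z\Big|\le\frac{2a}{t|a-z|},\qquad |f_\xi(a)-\mathbf 1_{a>\tau}|\le\frac{c\,\xi a}{t|a-z|},\qquad \phi_\xi(a)\le\frac{c\,\xi a}{t|a-z|}.\tag{11}$$

The first and third bounds follow by combining fractions. For the second, integrate the first over imaginary parts in $(0,\xi)$ if $|a-\tau|>\xi$, and use $f_\xi(a)\le ca/t$ otherwise.

Define a smoothed count and a measure of clustering by

$$\mathcal N(A)=\operatorname{tr}f_\eta(A),\qquad \Lambda(A)=\frac mt+\sum_j\frac{a_j}{|a_j-\tau-i\eta|}.$$

Since $a+t\le|a-z|+3t$, (5) shows that on $\mathcal G$

$$\|g(A)\|_t\le c\Lambda(A)\quad\text{whenever }|g(a)|\le\frac a{t|a-z|}.\tag{12}$$

In the next two results $A=B+\sum_{x\in N}xx^\top$, where $B$ is a fixed positive finite-rank operator and $N$ is Poisson with intensity $u\mu$. We assume

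$$\ell/t\le u\le1,\qquad \Pr\{A\notin\mathcal G\}\le m^{-10}.\tag{13}$$

This forces $\operatorname{tr}B\le2m$. By Cauchy–Schwarz, the event $A\notin\mathcal G$ contributes $O(m^{-2})$ to the mean of any quantity bounded by $cm^2(m+|N|)$. Such contributions are absorbed below.

**Lemma 6:** Let $X_1,X_2$ be continuous operator-valued maps on $\mathcal G$ with $\|X_j(A)-X_j^0\|_t\le c\Lambda(A)$ for fixed bounded operators $X_j^0$. Let $h(y,A)$ be bounded by $cm^2$ for all $A$, and suppose that on $\mathcal G$

$$|h(y,A)-h(y,A')|\le c\sum_{j=1}^2\big|y^\top(X_j(A)-X_j(A'))y\big|.$$

Then, under (13),

$$u\,\Big|\int\mathbb E\big[h(y,A^+)-h(y,A)\big]d\mu(y)\Big|\le c\sqrt{u\ell/t}\;\mathbb E\Lambda(A).$$

*Proof:* We may take $h$ real and bound one sign. By the Mecke formula, the quantity to bound is $\mathbb EZ(A)$, where $Z(A')=\int h(y,A')\,d(N-u\mu)(y)$. Replace $A$ by a fixed member of $\mathcal G$ when $A\notin\mathcal G$. For $0\le\gamma\le c$ this gives

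$$\mathbb EZ(A)\le\gamma\,\mathbb E\Lambda(A)+\mathbb E\sup_{A'\in\mathcal G}\big[Z(A')-\gamma\Lambda(A')\big]+cm^{-2}.$$

The supremum may be taken over a countable dense subset. By Jensen's inequality we may replace $u\mu$ by an independent copy of $N$. The difference of the two processes is a Poisson sample of intensity $2u\mu$ carrying independent signs.

Apply Theorem B to the real and imaginary parts of $y^\top X_j(A')y$. The terms involving $X_j^0$ do not depend on $A'$ and have mean zero. By (2), the expected supremum is at most

$$\mathbb E\sup_{A'\in\mathcal G}\Big(ct^{-1/2}\sum_{i=1}^4\|W_i\|_\star-\gamma\Big)\Lambda(A'),$$

where the $W_i$ are Rademacher sums as in Lemma 4. On $\mathcal G$ we have $\Lambda\le3m^2$. By (4), this expression is at most $cm^{-2}$ when $\gamma$ is a large enough multiple of $\sqrt{u\ell/t}$. Finally $\sqrt{u\ell/t}\,\Lambda\ge1/m$, so the error terms are absorbed. □

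The next result is the Wegner estimate. Its second bound controls the mean spectral shift in $L^2$, which is what concentration will require.

**Proposition 7:** Assume (13) and $\mathbb E\mathcal N(A)\le3\bar k$. Then, for all $\xi\ge\eta$,

$$\mathbb E\Lambda(A)\le\frac{c\ell^{5/2}m}{\sqrt{ut}},\qquad \int\big(\mathbb E\theta_\xi(y)\big)^2d\mu(y)\le\frac{c\ell^3m}{ut}.$$

*Proof:* Put $\rho=\mathbb E\Lambda(A)/m<\infty$ and $\alpha=\sqrt{\ell/(ut)}$. We bound the shift in terms of $\rho$, and then $\rho$ in terms of the shift.

*Step 1.* Let $b=b(y)=\mathbb E\theta_\xi(y)/(2\pi)\le1/2$. Take $h(y,A)=-b\arg(s+ib)$, with $h=0$ if $b=0$. This is a $1$-Lipschitz function of $s$ in the closed upper half-plane. With $w=ibs/(s+ib)$ we have $|w|\le b$ and

$$s^++ib=\frac{(s+ib)(1+w)}{1+s}.$$

Both $s$ and $w$ lie in the closed upper half-plane, so taking arguments introduces no multiple of $2\pi$. Hence

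$$h(y,A^+)-h(y,A)=b\big(\theta_\xi-\arg(1+w)\big)\ge b\,(\theta_\xi-\pi b/2).$$

The right side has mean at least $\pi b^2$. By (11) and (12), Lemma 6 applies with $X_1=X_2=G$ and $X_j^0=-1/z$. It gives

$$\frac1m\int(\mathbb E\theta_\xi)^2d\mu\le c\alpha\rho .\tag{14}$$

*Step 2.* Let $\eta\le\xi\le t$. For a smooth non-decreasing function $g$, the map $r\mapsto y^\top g(A+ryy^\top)y$ is non-decreasing, being the derivative of a convex trace function. Apply this to $\pi f_\xi+\phi_\xi$ and to $f_\xi$. For $0\le r\le1$ we obtain

$$\xi\operatorname{Im}s\le\xi\operatorname{Im}\frac s{1+rs}+\pi\,y^\top\big(f_\xi(A^+)-f_\xi(A)\big)y .$$

Integrate over $r$ and $y$, and use (10) and the Mecke formula. With the centred operator $W=\sum_{x\in N}xx^\top-u\Sigma$, this gives

$$\mathbb E\operatorname{tr}\Sigma\operatorname{Im}G\le\int\mathbb E\theta_\xi\,d\mu+\frac\pi{u\xi}\,\mathbb E\operatorname{tr}W\big(f_\xi(A)-\Pi\big).\tag{15}$$

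Let $A\in\mathcal G$ have leading projector $P$. For $j>k$ we have $a_j\le2t$. For $j\le k$, (11) gives $(a_j+t)(1-f_\xi(a_j))\le ct+ca_j\xi/t$. Since $kt\le m\xi$ and $f_\xi\le(\xi/\eta)f_\eta$,

$$\|f_\xi(A)-P\|_t\le c\big(t\operatorname{tr}f_\xi(A)+kt+m\xi/t\big)\le c\,\xi m\big(1+\mathcal N/\bar k\big).$$

Combining this with (2), and using Lemma 5 for $P-\Pi$, gives

$$|\operatorname{tr}W(f_\xi(A)-\Pi)|\le c\|W\|_\star\,\xi mt^{-1/2}\big(1+\mathcal N/\bar k\big).$$

On $\mathcal G$ we have $\mathcal N\le cm$. By (4) and the hypothesis on $\mathbb E\mathcal N$, the last term of (15) is at most $cm\alpha$. Applying Cauchy–Schwarz and (14) to the other term,

$$\frac1m\mathbb E\operatorname{tr}\Sigma\operatorname{Im}G\le c\big(\sqrt{\alpha\rho}+\alpha\big).\tag{16}$$

*Step 3.* Let $A\in\mathcal G$. Eigenvalues with $|a_j-\tau|\ge t/4$ contribute at most $8m/t$ to $\Lambda$. Any other eigenvalue exceeds $t/4$, so $a_j\le c\,v_j^\top\Sigma v_j$ because $t/\ell$ is large. For such an eigenvalue, some $\xi=2^i\eta\le t$ satisfies $|a_j-\tau-i\eta|^{-1}\le4\xi|a_j-z|^{-2}$.

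There are at most $c\ell$ such values of $\xi$. Summing (16) over them gives

$$\rho\le c/t+c\ell\big(\sqrt{\alpha\rho}+\alpha\big).$$

Thus $\rho\le c\ell^2\alpha$. This is the first claim, and (14) gives the second. □

We next examine how averages depend on the sample size. Let $H_u=u^{-1}\sum_{x\in N}xx^\top$, where $N$ has intensity $u\mu$.

**Proposition 8:** Let $\eta=c_2\ell$, with $c_2$ a sufficiently large absolute constant. Let $M$ be $I$ or $(\Sigma-\tau)/\sqrt{t\ell}$. For $1/2\le u\le1$,

$$\big|\mathbb E\operatorname{tr}Mf_\eta(H_u)-\mathbb E\operatorname{tr}Mf_\eta(H_1)\big|\le c\ell^4(1-u)\,m/t .$$

*Proof:* Put $g(u)=\mathbb E\operatorname{tr}M[(H_u-z)^{-1}+z^{-1}]$. By (9) it suffices to prove

$$|g'(u)|\le\frac{c\ell^3m}{t\xi}\min\{1,\sqrt t/\xi\}.\tag{17}$$

By rescaling, with $z$ replaced by $uz$, we may take $u=1$ at the cost of halving $c_2$. Write $A=H_1$, $\Delta=A-\Sigma$ and $q=y^\top GMGy$, so that $q^+=q/(1+s)^2$.

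Differentiating the factor $u^{-1}$ contributes $\mathbb E\operatorname{tr}MGAG$, which equals $\int\mathbb Eq^+d\mu$ by the Mecke formula. Differentiating the intensity contributes $-\int\mathbb E[q/(1+s)]\,d\mu$ by (8). Therefore

$$g'(1)=-\int\mathbb E\frac{qs}{(1+s)^2}\,d\mu .\tag{18}$$

We have

$$G(\Sigma-\tau)G=G+i\xi G^2-G\Delta G.\tag{19}$$

By (2) and (5), it follows that $|q|\le c(\xi^{-2}+\xi^{-1}t^{-1/2})$ on $\mathcal G$, for both choices of $M$. Off $\mathcal G$ we still have $|q|\le cm\xi^{-2}$. Since $|s|\le1/\xi\le1/2$, (18) proves (17) for $\xi\ge\sqrt t$.

For $\xi<\sqrt t$ we express the integrand as an increment, in the manner of Euler–Maclaurin summation. Let $B_j$ be the Bernoulli numbers, with $B_1=-1/2$. The formal series $\beta(w)=\sum_{j\ge0}B_jw^{-j-1}$ satisfies the trigamma recurrence $\beta(w)-\beta(w+1)=(w+1)^{-2}$. Put $r=\lceil10\ell\rceil$ and $\chi(s)=-\sum_{j=1}^rB_js^{j-1}$. Substituting $w=1/s$ shows that

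$$\chi(s)-\frac{\chi(s^+)}{(1+s)^2}-\frac s{(1+s)^2}\tag{20}$$

vanishes to order at least $r$ at zero.

Since $|B_j|\le j!$, the functions $\chi$, $\chi'$ and (20) are bounded by an absolute constant for $|s|\le1/(2r)$. By the Schwarz lemma, (20) is at most $ce^{-r}$ in modulus for $|s|\le1/(2er)$. Our choice of $c_2$ ensures this condition. Hence

$$\xi g'(1)=\int\mathbb E\big[h(y,A^+)-h(y,A)\big]d\mu+O(m^{-2}),\qquad h=\xi q\chi(s).$$

On $\mathcal G$ we have $|\xi q|\le c$. Thus $h$ satisfies the Lipschitz condition of Lemma 6 with $X_1=\xi GMG$ and $X_2=G$.

It remains to check the norm condition. By (11) and (12), both $\|G+z^{-1}\|_t$ and $\xi\|G^2-z^{-2}\|_t$ are at most $c\Lambda$. This covers $X_2$, the case $M=I$, and the first two terms of (19). For the last term put $T=(A+t)G$ and $\tilde\Delta=(A+t)^{-1/2}\Delta(A+t)^{-1/2}$. Then $T+t/z=(1+t/z)AG$, and

$$\|T\|\le ct/\xi,\qquad \|T+t/z\|_1\le c\Lambda,\qquad \|\tilde\Delta\|\le c\sqrt{\ell/t},\qquad \|\tilde\Delta\|_1\le3m/t .$$

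Writing $T\tilde\Delta T=(T+t/z)\tilde\Delta T-(t/z)\tilde\Delta(T+t/z)+(t/z)^2\tilde\Delta$, we get

$$\|G\Delta G\|_t\le c\|T\tilde\Delta T\|_1\le c\Lambda\sqrt{t\ell}/\xi ,$$

as required. Finally $\mathbb E\mathcal N\le cm/t\le\bar k$, so Proposition 7 applies with $B=0$. Together with Lemma 6 it gives $\xi|g'(1)|\le c\ell^3m/t$, which is (17). □

## IV. Concentration of Eigenvalue Counts and Residuals

Let $A=H_1$. Let $P_\tau$ project onto the eigenvectors of $A$ with eigenvalue above $\tau$, and let $k_\tau$ be its rank. Write $\#(\xi)$ for the number of eigenvalues within $\xi$ of $\tau$. Put $\Gamma(A)=\operatorname{tr}(A-\Sigma)f_\eta(A)$.

**Proposition 9:** Suppose $\mathbb E\mathcal N(A)\le2\bar k$, and let $\nu=\ell^{7/2}(\sqrt m+\bar k)/\sqrt t$. With probability at least $1-e^{-8\ell}$, we have $A\in\mathcal G$ and

1. $\#(\xi)\le c\ell^{5/2}\big(\xi mt^{-3/2}+\sqrt{m/t}\big)$ for $\eta\le\xi\le t/16$;
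2. $\|f_\eta(A)-P_\tau\|_t\le ct\nu$ and $|k_\tau-\mathbb E\mathcal N|\le c\nu$;
3. $|\Gamma-\mathbb E\Gamma|\le c\ell^4\sqrt m$.

*Proof:* Reveal the points in time as in Theorem C. Stop as soon as

$$\mathbb E[\mathcal N\mid\mathcal F_r]>3\bar k\qquad\text{or}\qquad\Pr\{A\notin\mathcal G\mid\mathcal F_r\}>m^{-10}.$$

By Doob's inequality, the second condition is ever met with probability at most $e^{-10\ell}$. Up to the stopping time, Proposition 7 applies conditionally on $\mathcal F_{r-}$, with $u=1-r$, provided $u\ge\ell/t$. For smaller $u$ we use $\theta_\xi\le\pi$. Thus

$$\int\mathbb E[\theta_\xi\mid\mathcal F_{r-}]^2d\mu\le c\min\Big\{m,\frac{\ell^3m}{(1-r)t}\Big\}.\tag{21}$$

The right side has integral at most $c\ell^4m/t$ over $r\in[0,1]$.

Consider $\mathcal N$ and the functionals $\operatorname{tr}\phi_\xi(A)$ for $\xi=2^i\eta\le t/8$. Their increments are bounded by the corresponding $\theta_\xi$. By (21) and Theorem D, with probability at least $1-e^{-10\ell}$ all their stopped martingales stay within $c\ell^{5/2}\sqrt{m/t}$ of their means. By (7) this distance is less than $\bar k$, so the first stopping condition is not triggered. Outside the two exceptional events, the bounds therefore hold for the functionals themselves.

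By (11) and Proposition 7,

$$\mathbb E\operatorname{tr}\phi_\xi(A)\le c\xi\,\mathbb E\Lambda/t\le c\ell^{5/2}\xi mt^{-3/2}.$$

For $\xi\le t/8$ we have $\phi_\xi\ge1/4$ within $\xi$ of $\tau$, and $\phi_\xi\ge0$ on $[0,2\tau]$. At most $2m/t$ eigenvalues exceed $2\tau$, and there $\phi_\xi\ge-4\xi^2/t^2$. This proves part 1 for dyadic $\xi$, and so for all $\xi$ in the stated range.

Grouping eigenvalues by their dyadic distance from $\tau$ gives $\Lambda\le cm/t+ct\sum_\xi\#(\xi)/\xi$. Part 1 then yields $\eta\Lambda\le ct\nu$. By (11) and (12) we obtain $\|f_\eta(A)-P_\tau\|_t\le ct\nu$, and hence $|k_\tau-\mathcal N|\le c\nu$. This proves part 2.

For part 3 put $\Delta=A-\Sigma$. By (8) and (9),

$$\Gamma(A^+)-\Gamma(A)=y^\top f_\eta(A^+)y-\frac1\pi\int_\eta^\infty\operatorname{Re}\frac{y^\top G\Delta Gy}{1+s}\,d\xi .$$

On $\mathcal G$, (2) and (5) give

$$|y^\top G\Delta Gy|\le c\sqrt{\ell/t}\,\big(t\|Gy\|^2+\varphi(\xi)\big),\qquad \varphi(\xi)=\sum_{a_j>4t}\frac{a_j\langle y,v_j\rangle^2}{a_j^2+\xi^2}.$$

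Here $\varphi\le1$ and $\int_0^\infty\varphi\le\pi/2$. If $|1+s|<1/2$, then $\|Gy\|\ge|s|>1/2$, so $\varphi$ is absorbed by the first term. Also $\|Gy\|^2/|1+s|=\xi^{-1}\sin\theta_\xi$. Using $\theta_\xi\le1/\xi$ for $\xi\ge t$, we conclude that on $\mathcal G$

$$|\Gamma(A^+)-\Gamma(A)|\le c+c\sqrt{t\ell}\int_\eta^t\theta_\xi(y)\frac{d\xi}\xi .$$

Off $\mathcal G$ the increment is at most $1+m+\operatorname{tr}A$, which contributes at most $c$ to its conditional mean before stopping. By (21) and Minkowski's inequality, the stopped martingale of $\Gamma$ has predictable variation at most $c\ell^7m$. Its jumps are at most $c\ell^{3/2}\sqrt t$. Theorem D completes the proof. □

We now pass from a threshold to a prescribed rank. Let $\Psi(u)$ be the mean of $\operatorname{tr}\Sigma P$, where $P$ is a measurably chosen leading projector of $H_u$.

**Proposition 10:** With probability at least $1-e^{-7\ell}$, every leading projector $P$ of $A$ satisfies $|\operatorname{tr}\Sigma P-\Psi(1)|\le c\ell^4(\sqrt m+k)$, and

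$$k-j\le c\nu_0+c\ell^{5/2}mt^{-3/2}(a_j-a_k)\qquad\text{for all }j\le k.\tag{22}$$

*Proof:* Take $\eta=kt/m$, so that $\bar k=k$ and $\nu=\nu_0$. On $\mathcal G$ we have $0.9t\le a_k\le1.1t$. By (11), on $\mathcal G$,

$$\mathcal N\ge k-ck/t\ \text{ when }\tau=t/2,\qquad \mathcal N\le k+ck/t\ \text{ when }\tau=2t .$$

Thus $\mathbb E\mathcal N$, which is continuous in $\tau$, is at least $k-\nu_0$ at $t/2$ and at most $k+\nu_0$ at $2t$.

Let $c_3\ge1$ be the constant in part 2 of Proposition 9. Choose $\tau$ with $\mathbb E\mathcal N=k-2c_3\nu_0$ if possible, and $\tau=2t$ otherwise. In both cases Proposition 9 applies, and on its event

$$k-3c_3\nu_0\le k_\tau<k .$$

So $a_k\le\tau$, and $P-P_\tau$ projects onto at most $c\nu_0$ eigenvectors with eigenvalues at most $2t$. Hence $\|P-f_\eta(A)\|_t\le ct\nu_0$. By (2) and part 3, $\operatorname{tr}(A-\Sigma)P$ is within $c\ell^4(\sqrt m+k)$ of a constant.

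The sum $\operatorname{tr}AP=a_1+\dots+a_k$ has increments in $[0,1]$. By Theorems C and D it is within $c\sqrt{m\ell}$ of its mean, with probability at least $1-e^{-8\ell}$. Therefore $\operatorname{tr}\Sigma P$ is within $c\ell^4(\sqrt m+k)$ of a constant. Since it always lies in $[0,m]$, that constant may be taken to be $\Psi(1)$.

Inequality (22) is immediate for $j>k_\tau$. If $0<a_j-\tau\le t/16$, then $k_\tau-j\le\#(\max\{\eta,a_j-\tau\})$, and (22) follows from part 1 and $a_k\le\tau$. If $a_j-\tau>t/16$, it follows from $k\le m/t$. □

**Proposition 11:** For $1/2\le u\le1$,

$$|\Psi(u)-\Psi(1)|\le c\ell^5\big(\sqrt m+m/t+(1-u)m/\sqrt t\big).$$

*Proof:* Take $\eta=c_2\ell$, and let $\tau$ be a median of the $k$-th eigenvalue of $H_1$. By (5), $|\tau-t|\le c\sqrt{t\ell}$. Since $\mathbb E\mathcal N\le cm/t\le\bar k$, Proposition 9 applies, after rescaling, to every $H_u$.

For $H_1$, each of the events $k_\tau<k$ and $k_\tau+\#(\eta)\ge k$ has probability at least $1/2$. Parts 1 and 2 therefore give $|\mathbb E\mathcal N(H_1)-k|\le c\nu$. By Proposition 8 with $M=I$, on the event of Proposition 9 for $H_u$ we have

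$$|k_\tau-k|\le c\nu_1,\qquad \nu_1=\nu+\ell^4(1-u)m/t .$$

Let $P$ be a leading projector of $H_u$. The eigenvalues on which $P$ and $P_\tau$ differ lie between $\tau$ and the $k$-th eigenvalue, hence within $c\sqrt{t\ell}$ of $\tau$. With (11) and part 2 this gives

$$\|P-f_\eta(H_u)\|_t\le ct\nu_1,\qquad \big|\operatorname{tr}(H_u-\tau)(P-f_\eta(H_u))\big|\le c\nu_1\sqrt{t\ell}+c\bar k .$$

Use (2) to replace $H_u-\tau$ by $\Sigma-\tau$, and take expectations. The exceptional event contributes at most $c$, and $\bar k\le\nu_1\sqrt t$. We obtain

$$\big|\Psi(u)-\tau k-\mathbb E\operatorname{tr}(\Sigma-\tau)f_\eta(H_u)\big|\le c\nu_1\sqrt{t\ell}.$$

Compare this with the case $u=1$, using Proposition 8 with the second choice of $M$. The result is $|\Psi(u)-\Psi(1)|\le c\nu_1\sqrt{t\ell}$, which implies the claim. □

## V. Estimating the Residual of a Learned Projection

We return to a sample of exactly $m$ points and drop assumption (7). Now $A=\sum_{i\le m}x_ix_i^\top$, so $a_j=\hat\lambda_j$. A leading projector $P$ of $A$ has $\mathcal E_k=m^{-1}\operatorname{tr}\Sigma(I-P)$.

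Fix an integer $1\le n\le m/2$. Let $A'=\sum_{i\le m-n}x_ix_i^\top$, and let $P'$ be a leading projector of $A'$ determined by the first $m-n$ points. Put $D=P-P'$. The next two results hold for all choices of $P$ simultaneously.

**Corollary 12:** With probability at least $1-2e^{-6\ell}$, inequality (22) holds, $\operatorname{tr}\Sigma P$ is within $c\ell^4(\sqrt m+k)$ of a non-random number, and

$$|\operatorname{tr}\Sigma D|\le c\ell^5\big(\sqrt m+m/t+n/\sqrt t\big).\tag{23}$$

*Proof:* If (7) fails, then (22) is trivial. Lemma 5 places both $\operatorname{tr}\Sigma P$ and $\operatorname{tr}\Sigma P'$ within $ck\sqrt{t\ell}\le c\ell^4(\sqrt m+k)$ of $\operatorname{tr}\Sigma\Pi$. Since $k\le m/t$, the claims follow.

If (7) holds, apply Proposition 10 to $H_1$ and, by rescaling, to $H_{1-n/m}$. A Poisson variable with integer mean at most $m$ equals its mean with probability at least $1/(e\sqrt m)\ge e^{-\ell}$. Conditioning on the number of points therefore transfers each statement to the corresponding fixed sample size, with failure probability at most $e^{-6\ell}$. Proposition 11 then gives (23). □

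To control the variance of (1) we must also compare the projectors themselves.

**Proposition 13:** With probability at least $1-3e^{-6\ell}$,

$$\operatorname{tr}(\Sigma+t)|D|\le c\ell^{7/2}\sqrt t\,\big(\sqrt{nk}+\sqrt m+k\big),\tag{24}$$

$$|\operatorname{tr}\Sigma D|\le c\ell^4\big(\sqrt{nk}+\sqrt m+k\big).\tag{25}$$

*Proof:* We work on the event where (22) holds and both $A$ and $mA'/(m-n)$ lie in $\mathcal G$.

First we bound $\mathcal R=\operatorname{tr}AD$, which does not depend on the choice of $P$. Let $\bar P$ be a leading projector of $A$ determined by the unordered sample. Put $\bar Q=\bar P-\Pi$, $Q'=P'-\Pi$ and $A''=A-A'$. By optimality of $P'$,

$$\mathcal R\le\operatorname{tr}A''\bar Q-\operatorname{tr}A''Q'.$$

Given the unordered sample, $\operatorname{tr}A''\bar Q$ is a sum of $n$ draws without replacement, with mean $(n/m)\operatorname{tr}A\bar Q$. Given the first $m-n$ points, $\operatorname{tr}A''Q'$ is an i.i.d. sum with mean $(n/m)\operatorname{tr}\Sigma Q'$. By Lemma 5 and (5), both means are at most $c(nk/m)\sqrt{t\ell}$ in modulus. The summands lie in $[-1,1]$ and have second moments at most $ckt/m$. Bernstein's inequality gives, outside an event of probability $e^{-7\ell}$,

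$$\mathcal R\le c\sqrt{t\ell}\,(nk/m+1).\tag{26}$$

For $j\le k$ put $g_j=a_j-a_k$ and $d_j=\|Dv_j\|\le1$, where $v_1,\dots,v_k$ span the range of $P$. By (6), $\sum_jg_jd_j^2\le\mathcal R$.

The operators $DP$ and $D(I-P)$ have the same non-zero singular values, namely the non-zero sines of the principal angles between the two subspaces. Hence $\|D\|_1\le2\sum_jd_j$. Using (5), $v_j^\top|D|v_j\le d_j$ and $\sum_jg_j\le m$,

$$\operatorname{tr}(\Sigma+t)|D|\le c\operatorname{tr}(A+t)|D|\le ct\sum_jd_j+c\sum_jg_jd_j\le ct\sum_jd_j+c\sqrt{m\mathcal R}.$$

When $k-j$ exceeds a large enough multiple of $\nu_0$, (22) gives $1/g_j\le c\ell^{5/2}mt^{-3/2}/(k-j)$. Apply Cauchy–Schwarz to these indices and $d_j\le1$ to the others:

$$\sum_jd_j\le c\nu_0+c\sqrt{\mathcal R\,\ell^{7/2}mt^{-3/2}}.$$

Substituting (26) proves (24). Finally, (2) gives $|\operatorname{tr}\Sigma D|\le\mathcal R+c\sqrt{\ell/t}\operatorname{tr}(\Sigma+t)|D|$. Since $t\le m/k$, (24) and (26) give (25). □

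We can now prove the main results. For each $k$ and each level $j$ with $n_j\ge1$, the events used below have total failure probability at most $10e^{-6\ell}$. A union bound over all these pairs costs less than $\delta$. In particular, the dependence of $J$ on the sample causes no difficulty.

*Proof of Theorem 1.* The bound $\lambda^{>k}\le\mathcal E_k$ expresses the optimality of $\Pi$.

By (5), $\hat t\le ct$ and $t\le c\ell\hat t$. Also $1/3\le\hat n\le4m$, so the definition of $J$ gives $\hat n/c\le n_J\le c\hat n$. Let $P_j$ be the projector used at level $j$, and put $D_j=P-P_j$.

Condition on the first $m-n_j$ points. The $j$-th term of (1) is then an average of $n_j$ i.i.d. variables in $[-1,1]$, with mean $\mathbb E_x[e_j(x)-e_{j-1}(x)]$. These means telescope to

$$\mathbb E_x[e_J(x)]=\mathcal E_k+m^{-1}\operatorname{tr}\Sigma D_J .$$

The first term of (1) is within $c\sqrt{\ell/m}$ of its mean. For $j\ge2$ the summands equal $x^\top(D_j-D_{j-1})x$, so their second moment is at most $2m^{-1}\operatorname{tr}\Sigma(|D_j|+|D_{j-1}|)$. By (24), $n_{j-1}\le3n_j$ and Bernstein's inequality, the $j$-th term deviates from its mean by at most

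$$\frac{c\ell^{9/4}}{\sqrt m}\left(\sqrt{\frac{tk}{n_j}}+\frac{\sqrt t\,(\sqrt m+k)}{n_j}\right)^{1/2}+\frac{c\ell}{n_j}.$$

For $j\le J$ we have $n_j\ge\hat n/c$. Since $1+k/\sqrt m\le\omega$, each term in the bracket is at most $c\sqrt\ell\,\omega^2$, and $1/n_j\le c\varepsilon_k$. Summing over at most $2\ell$ levels gives a total deviation of at most $c\ell^{7/2}\varepsilon_k$.

It remains to show $|\operatorname{tr}\Sigma D_J|\le c\ell^5\omega\sqrt m$. We know that $n_J\le c(tk/\omega^4+\sqrt{mt}/\omega)$.

Suppose $t\ge\sqrt m/\omega$. Then $m/t\le\omega\sqrt m$. Using $t\le m/k$ and $\omega^5\ge\sqrt k$,

$$n_J/\sqrt t\le c\sqrt m\,\big(\sqrt k/\omega^4+1\big)\le c\,\omega\sqrt m ,$$

and (23) gives the claim.

Suppose instead $t<\sqrt m/\omega$. Using $\omega^7\ge k^2/\sqrt m$,

$$\frac{n_Jk}m\le c\Big(\frac{k^2}{m^{1/2}\omega^5}+\frac k{m^{1/4}\omega^{3/2}}\Big)\le c\,\omega^2,$$

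and (25) gives the claim. ■

*Proof of Theorem 2.* By Corollary 12, $\mathcal E_k$ is within $c\ell^4(m^{-1/2}+k/m)$ of a constant, with probability at least $1-2e^{-6\ell}$. Since $0\le\mathcal E_k\le1$, its mean under any fixed rule is within the same order of that constant. By [1, Theorem 7], $\hat\lambda^{>k}/m$ deviates from its mean by $\epsilon$ or more with probability at most $2e^{-2m\epsilon^2}$. Take $\epsilon=\sqrt{3\ell/m}$ and combine the two bounds. ■

*Proof of Theorem 3.* Combine (22), as supplied by Corollary 12, with $\hat\lambda_k\le ct$. ■

## VI. Examples

Two families of examples show what cannot be improved. We keep $R=1$.

**Proposition 14:** Let $m$ be sufficiently large and $k\le m/6$. Let $T$ be any function of the Gram matrix, or let $T=\hat\lambda^{>k}/m+\beta$ with $\beta$ allowed to depend on the distribution. There is a distribution under which, with probability at least $1/4$, some choice of $\hat V_k$ has

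$$|T-\mathcal E_k|\ge c^{-1}\big(m^{-1/2}+k/m\big).$$

*Proof:* Let $c_4$ be a large constant, and suppose first that $k\le c_4\sqrt m$. With probability $q$ draw $x$ uniformly from $m^4$ orthonormal vectors, and otherwise set $x=0$. Then $|\mathcal E_k-q|\le m^{-3}$.

By Pinsker's inequality, the sample laws for $q=1/2$ and $q=1/2+1/(4\sqrt m)$ are within $0.36$ in total variation. This proves the claim for functions of the Gram matrix. When $q=1/2$ and no non-zero vector is repeated, $\hat\lambda^{>k}=(Y-k)_+$ with $Y$ binomial$(m,1/2)$. Repetitions have probability at most $m^{-2}$, and each value of $Y$ has probability at most $m^{-1/2}$. This proves the claim for the other form of $T$.

Now suppose $k>c_4\sqrt m$, and put $r=\lfloor m/(6k)\rfloor$. Let $Y_1,Y_2$ be binomial on $m$ trials with means $r$ and $r+\sqrt r$, and set

$$q=\sum_{i=1}^2\big(\Pr\{Y_i>r\}+\tfrac12\Pr\{Y_i=r\}\big),\qquad d=\lfloor k/q\rfloor .$$

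Since $r$ is a median of $Y_1$, we have $1/2\le q\le2$. Take $2d$ orthonormal vectors. Give $d$ of them mass $r/m$ each and the other $d$ mass $(r+\sqrt r)/m$ each. Put the remaining mass at zero. The non-zero Gram eigenvalues are the non-zero sample counts of these vectors.

Let $U$ be the number of counts above $r$, and $V_i$ the number equal to $r$ in group $i$. By construction, $\mathbb EU+(\mathbb EV_1+\mathbb EV_2)/2$ is within $2$ of $k$. Stirling's formula gives $\mathbb EV_i\ge k/(c\sqrt r)$. Increasing functions of distinct multinomial counts are negatively correlated, so $U,V_1,V_2$ have standard deviations at most $c\sqrt k$.

Since $k/r\ge c_4^2$, Chebyshev's inequality shows that, with probability at least $1/2$,

$$\min\{V_1,\ V_2,\ k-U,\ U+V_1+V_2-k\}\ge k/(c\sqrt r).$$

PCA selects $k-U$ of the tied vectors, and the number taken from the second group can vary by this minimum. Each exchange alters $\mathcal E_k$ by $\sqrt r/m$. Two admissible subspaces therefore have residuals differing by at least $k/(cm)$, and $T$ cannot be close to both. □

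## VII. Conclusions

For every bounded kernel, the generalisation error of kernel PCA can be located from the training sample far more accurately than the worst-case penalty $\sqrt{k/m}$ suggests. The reason is that Gram eigenvalues cannot cluster tightly, whatever the distribution. As a result the test residual is sharply concentrated and changes slowly with the sample size.

Up to logarithmic factors, Theorem 2 is optimal for $k\le m/6$, and Theorem 1 is optimal for $m^{3/5}\le k\le m/6$. Three limitations remain. We do not know whether the first two terms of $\varepsilon_k$ can be replaced by $m^{-1/2}$. The lower bound $k/m$ uses the freedom to break ties, so a prescribed rule may allow a smaller term. Finally, we have not optimised the constants or the powers of $\ell$, so the gain is one of rate, and earlier bounds may be numerically smaller at moderate sample sizes.
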